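\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}

\title{Nearly Minimal Memory for Learning and Synchronization of Uncertain Euler--Lagrange Multi-Agent Systems with an Oscillatory Linear Leader}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much memory a digital learning controller needs to synchronize fully actuated Euler--Lagrange agents to an oscillatory linear leader. Each agent has an unknown mass matrix and an unknown state-dependent force, both with $s$ bounded derivatives, and is subject to polynomially small noise. The controller revises its torque waveform every $\Delta$ seconds, with $\Delta$ small, and must keep the steady-state position and velocity errors below $\eps$. For every such leader, we express the least number of bits through the leader's recurrence times, up to logarithmic factors in memory and accuracy. The lower bound covers arbitrary nonlinear, time-varying and centralized rules. The upper bound is attained by a two-layer controller whose decentralized second layer uses dither and fast sampling. Logarithmic memory suffices down to errors of order $\Delta^{s+1}$. Below that order, for almost every choice of $k$ leader frequencies and up to logarithms, each agent needs $\eps^{-k/(s+1)}$ bits if $k\le s+1$, and $\Delta^{-1}(\Delta/\eps)^{(k-1)/s}$ bits if $k>s+1$. For a periodic leader and fixed $\Delta$, the exact order is $\eps^{-1/(s+1)}$, whatever the number of joints and even without friction.
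\end{abstract}

\section{INTRODUCTION}

Robot arms working under water or in orbit must often move together although their dynamics are poorly known. A controller can deal with an unknown force by reacting to it quickly, or by remembering it from earlier passes. Deterministic learning \cite{wang} takes the second route and stores the force in a radial basis function (RBF) network. It was combined with a distributed leader estimator in \cite{dong}, and Jandaghi et al.\ \cite{source} extended this two-layer design to unknown mass matrices. Their simulation shows the cost. A two-joint arm calls for $4^8$ neurons, which they reduce to $4^4$ by dropping half of the network inputs. This raises the question of how much storage synchronization itself requires, and whether faster feedback can replace it.

Existing results mostly give sufficient sizes for particular architectures. Finite-time excitation \cite{edl} relaxes the need for recurrence but keeps the RBF lattice. Random features avoid the lattice when the uncertainty lies in a suitable kernel space \cite{boffi}. For periodic references, the error can be reduced by adding oscillators to an internal model \cite{ghosh,apm}. On the side of necessity, the internal model principle \cite{fw} concerns exact regulation, and \cite{bam} shows that smooth finite-dimensional regulators cannot in general achieve it under unstructured perturbations. Other fundamental limits concern data rates \cite{nair} or the uncertainty that feedback can stabilize \cite{xie}. Memory and delay are compared in \cite{kf}, mainly for linear agents with banded disturbances. We know of no matching upper and lower bounds on the memory needed to synchronize uncertain nonlinear agents to a given accuracy.

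This paper gives such bounds, up to logarithmic factors, for fully actuated agents with $C^s$ dynamics, small noise and a small update time $\Delta$. Let $T(h)$ be the time that the leader takes to return within distance $h$ of its starting phase. The number of bits per agent for state error $\eps$ is governed by
\begin{equation}\label{psi}
\Psi(\eps,\Delta)=\sup\Big\{\frac{T(h)}{\ell}:\ 0<h\le \ell\le\Delta,\ \ \ell h^s\ge\eps\Big\},\qquad \sup\emptyset=0 .
\end{equation}
The reason is that a tube of length $\ell$ and width $h$ along the orbit can hide a force of size $h^s$. This force changes the velocity by $\ell h^s$ before feedback can react, and about $T(h)/\ell$ tubes are visited before the orbit returns. Theorem~\ref{lower} shows that every controller must keep about one bit per tube. Theorem~\ref{upper} shows that one delay line for each dyadic length $\ell$ nearly attains this count. Consequently, the exponent depends on the leader's frequencies and not on the number of joints, and sharing memory among heterogeneous agents gains at most logarithmic factors.

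Several ingredients are classical. We use repetitive control \cite{hara} with higher-order delay weights \cite{stein}, time-delay estimation of the force \cite{tde}, Alpert's multiscale basis \cite{alpert}, bump families as in metric entropy \cite{kt}, and the state-counting argument of automata theory. The contribution is the law \eqref{psi}, together with the elongated tubes and scale-dependent delays that prove it.

\section{PRELIMINARIES AND PROBLEM STATEMENT}

\subsection{Notation and Graph Theory}
The Euclidean norm is $|\cdot|$, and $u_1,\dots,u_n$ is the standard basis of $\R^n$. The leader is node $0$ of a directed graph on $\{0,\dots,N\}$. The weight $a_{ij}$ is positive if node $i$ receives data from node $j$, and zero otherwise. For $\Delta>0$ put $t_j=j\Delta$, and call $[t_j,t_{j+1})$ the $j$th \emph{cycle}. The positive constants $c,C,\Delta_0$ and those in $O(\cdot)$ depend only on the leader and on the numbers $n,s,L,R$ introduced below. The values of $c$ and $C$ may change between occurrences.

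\subsection{A Multiscale Basis}
Let $V$ be the space of polynomials of degree less than $s$ on $[0,1]$. Let $W$ be its orthogonal complement among the functions that are such polynomials on each half of $[0,1]$. Fix orthonormal bases of both spaces \cite{alpert}, and put $\ell_p=2^{-p}\Delta$. \emph{Level $0$} consists of the basis of $V$ copied to every cycle. \emph{Level $p\ge1$} consists of the basis of $W$ copied to every dyadic subinterval of length $2\ell_p$ of a cycle. Only the time axis is rescaled. For a copy $\psi$ on an interval $I$, and for the $j$th cycle, set
\[
\langle y,\psi\rangle=\frac1{|I|}\int_I y\psi\,dt,\qquad
\|y\|_j=\max_{t_j\le t\le t_{j+1}}\Big|\int_{t_j}^t y\Big| .
\]
Suppose that $y$ and its first $s$ derivatives are bounded by $C$. Then:
\begin{itemize}
\item[(W1)] $|\langle y,\psi\rangle|\le C$ at level $0$, and $|\langle y,\psi\rangle|\le C\ell_p^s$ at level $p\ge1$.
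\item[(W2)] A combination of level-$p$ functions with coefficients bounded by $a$ is bounded by $Ca$, and has $\|\cdot\|_j\le C\ell_pa$.
\item[(W3)] $\|y-\sum_{\mathrm{level}(\psi)\le P}\langle y,\psi\rangle\psi\|_j\le C\ell_P^{s+1}$.
\end{itemize}
Property (W1) follows from Taylor's formula, and (W2) holds because functions in $W$ have mean zero. The remainder in (W3) is $O(\ell_P^s)$ and has mean zero on each dyadic interval of length $\ell_P$.

\subsection{Problem Statement}
Consider $N$ heterogeneous agents with states $x_i=(q_i,\dot q_i)\in\R^{2n}$:
\begin{equation}\label{plant}
M_i(q_i)\ddot q_i+f_i(x_i)=\tau_i+d_i,\qquad f_i=C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)+F_i(q_i,\dot q_i).
\end{equation}
This is the model of \cite{source} with an added force $F_i$, such as friction or a fluid load, and a disturbance $d_i$. The leader is $\dot\chi_0=A_0\chi_0$, where $\chi_0=(x_{01},x_{02})\in\R^{2n}$ and $\dot x_{01}=x_{02}$.

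\begin{assumption}\label{a1}
$A_0$ is diagonalizable over $\mathbb C$, its eigenvalues lie on the imaginary axis, and $\chi_0$ is not constant.
\end{assumption}
\begin{assumption}\label{a2}
Every agent is reachable from node $0$.
\end{assumption}

By Assumption~\ref{a1},
\begin{equation}\label{torus}
\chi_0(t)=X(\omega t),\qquad X(\theta)=v_0+\sum_{l=1}^{\bar k}\operatorname{Re}(v_le^{\ii\theta_l}),
\end{equation}
with distinct frequencies $\omega_l>0$ and eigenvectors $v_l\ne0$ for $l\ge1$. Let $k$ be the dimension of the rational span of the frequencies. The leader is periodic exactly when $k=1$. Fix $R\ge\max\{1,\sum_{l\ge0}|v_l|\}$, a number $L\ge1$ and an integer $s\ge1$.

\begin{assumption}\label{a3}
Each $(M_i,f_i)$ belongs to the class $\cP$ of $C^s$ pairs such that, on $|x|\le8R$, the matrix $M$ is symmetric with $L^{-1}I\preceq M\preceq LI$, and all derivatives of $M$ and $f$ of orders $0,\dots,s$ are bounded by $L$.
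\end{assumption}

A \emph{$B$-bit controller} has a memory $\mu_j\in\{0,1\}^B$ and acts by
\begin{equation}\label{ctrl}
\mu_j=\Phi_j(\mu_{j-1},y_j),\qquad (\tau_1,\dots,\tau_N)(t)=G_j(\mu_j,t),\quad t\in[t_j,t_{j+1}).
\end{equation}
Here $y_j$ is the measured record of all agents' states on $[t_{j-1},t_j]$, and $\mu_0$ is a function of the initial measurement. The maps $\Phi_j$ and $G_j$ are arbitrary, except that each waveform is bounded and measurable. They may depend on the entire leader trajectory. Thus $\Delta$ is the reaction time, and only information carried from one cycle to the next is counted. A digital implementation of the learning law of \cite{source} has this form, with $\mu_j$ holding the weights and the latest sample.

Disturbances and measurement errors are arbitrary measurable signals bounded by $\nu$. The controller has \emph{accuracy $\eps$} on a class of plants if solutions exist for all time and
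\[
\limsup_{t\to\infty}|x_i(t)-\chi_0(t)|\le\eps,\qquad i=1,\dots,N,
\]
for all plants in the class, all $|x_i(0)|\le R$ and all such signals. The problem is to find the least $B$, denoted $B^*(\eps,\Delta)$, that gives accuracy $\eps$ on $\cP$. Throughout, Assumptions~\ref{a1}--\ref{a3} hold, $\Delta_0$ is sufficiently small, and
\begin{equation}\label{standing}
0<\nu\le\eps^2,\qquad 0<\eps\le\Delta\le\Delta_0 .
\end{equation}

\subsection{Recurrence Time of the Leader}
Put $t_*=\pi/\max_l\omega_l$, take $\Delta_0\le t_*/2$, and define
\[
\rho(t)=\max_l|e^{\ii\omega_lt}-1|,\qquad T(h)=\min\{t\ge t_*:\rho(t)\le h\},\quad 0<h\le1 .
\]
This is the function in \eqref{psi}. The vectors $v_l,\bar v_l$ with $l\ge1$ are linearly independent, so
\begin{equation}\label{bilip}
c\rho(t-t')\le|\chi_0(t)-\chi_0(t')|\le C\rho(t-t').
\end{equation}
Also $\rho(t)\ge2|t|/t_*$ for $|t|\le t_*$. We call the leader \emph{regular} if $T(h)\ge ch^{1-k}$ for all $h\in(0,1]$. The torque that keeps an agent on the leader's orbit is
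\[
H(t)=M(x_{01})\dot x_{02}+f(\chi_0).
\]
It is bounded by $C$, together with its first $s$ derivatives.

\begin{lemma}\label{rec}
(i) $T(h)\le Ch^{1-k}$ for every leader.
(ii) Periodic leaders are regular. So are leaders with $\bar k=k\ge2$ whose ratio vector $(\omega_l/\omega_1)_{l\ge2}$ is badly approximable. For almost every $\omega\in(0,\infty)^k$, we have $T(h)\ge ch^{1-k}/\log^2(2/h)$.
(iii) For all $t$ and $T$,
\[
\Big|\sum_{l=0}^s(-1)^l\binom sl H(t-lT)\Big|\le C\rho(T)^s .
\]
\end{lemma}

\noindent\textbf{Proof.}
(i) Let $\varpi_1,\dots,\varpi_k$ be a basis of the additive group generated by the frequencies. Fix $t'\ge t_*$ with $\varpi_1t'\in2\pi\Z$. For each integer $Y\ge1$, Dirichlet's theorem \cite{cassels} gives an integer $1\le b\le Y^{k-1}$ such that every $b\varpi_lt'/2\pi$ is within $1/Y$ of an integer. Then $\rho(bt')\le C/Y$. Take $Y=\lceil C/h\rceil$.

(ii) Since $T(h)\ge t_*$, we may assume that $k\ge2$ and $h$ is small. Then $\omega_1T(h)=2\pi b+O(h)$ for an integer $1\le b\le CT(h)$. Hence $\max_l\operatorname{dist}(b\omega_l/\omega_1,\Z)\le Ch$. Bad approximability means that this maximum is at least $cb^{-1/(k-1)}$. For almost every $\omega$ it is at least $c(b\log^2(2b))^{-1/(k-1)}$, by the Borel--Cantelli lemma. Both claims follow, using (i) to bound $\log(2b)$.

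(iii) By \eqref{torus}, $H(t)=\mathcal H(\omega t)$, where $\mathcal H$ is $2\pi$-periodic in each variable and has $C^s$ norm at most $C$. Modulo $2\pi$, the vector $\omega T$ equals a vector $\zeta$ with $|\zeta|\le C\rho(T)$. The sum is an $s$th finite difference of $\mathcal H$ with step $\zeta$. \hfill$\square$

\section{DISTRIBUTED LEARNING CONTROL}

\subsection{First Layer: Distributed Estimator}
The first layer is the known estimator of \cite{source,dong}, which goes back to \cite{cai}:
\[
\dot{\hat\chi}_i=\hat A_i\hat\chi_i+\beta_{i1}\sum_{j=0}^Na_{ij}(\hat\chi_j-\hat\chi_i),\qquad
\dot{\hat A}_i=\beta_{i2}\sum_{j=0}^Na_{ij}(\hat A_j-\hat A_i),
\]
with $\hat\chi_0=\chi_0$ and $\hat A_0=A_0$. Under Assumptions~\ref{a1} and \ref{a2}, for any positive gains, $\hat\chi_i-\chi_0$ and $\hat A_i-A_0$ tend to zero exponentially \cite[Theorem~1]{source}.

The second layer below tolerates errors of size $\nu$ in $\chi_0$ and $\dot\chi_0$. It can therefore use $\hat\chi_i$ and $\hat A_i\hat\chi_i$, provided that it is started, at the time called $0$, after the estimator has settled to that level. The estimator carries no information about the plants, and its states are not counted in $B$. The delays below are design constants computed from the leader's frequencies.

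\subsection{Second Layer: Decentralized Multiscale Learning}
We drop the agent index and write $\tilde x=x-\chi_0=(e,\dot e)$, $r=\dot e+e$ and $D=M(q)^{-1}$. Put $\ell_*=\eps^{1/(s+1)}$, and let $P\ge0$ be the least integer with $\ell_P\le\ell_*$. Each level $p\le P$ receives a resolution $h_p$ and a delay $T_p$ satisfying
\begin{equation}\label{lags}
\eps^C\le h_p\le1,\qquad T_p\ge\Delta,\qquad \rho(T_p)\le Ch_p .
\end{equation}

\emph{Control law.} Divide each cycle into $\lceil\Delta/\eps\rceil$ equal \emph{frames}, and each frame into $2n$ equal steps. The dither $\pi(t)$ takes the values $u_1,-u_1,\dots,u_n,-u_n$ on these steps. On the $j$th cycle apply
\begin{equation}\label{law}
\tau=\tau_b+\pi,\qquad \tau_b=-\frac{\hat r_j}{L\Delta}+\bar H .
\end{equation}
Here $\hat r_j$ is the measured $r(t_j)$, with components clipped to $[-4R,4R]$ and rounded to multiples of $\eps$. The term $\bar H$ is the average, over the current frame, of the prediction $\hat H$ in \eqref{pred}.

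\emph{Torque estimate.} In each frame, let $\alpha_l^\pm$ be the difference quotient of the measured velocity over the step with $\pi=\pm u_l$. Let $\hat D$ have columns $(\alpha_l^+-\alpha_l^-)/2$. On that frame set
\begin{equation}\label{meas}
\check H=\tau_b+\hat D^{-1}\Big(\dot x_{02}-\frac{\alpha_1^++\alpha_1^-}2\Big),
\end{equation}
with $\dot x_{02}$ taken at the start of the frame. Clip the components of $\check H$ to the a priori bound on $H$. Set $\check H=0$ if $\hat D$ is singular, and also for $t<0$.

\emph{Prediction.} For each $\psi$ of level $p\le P$ and each $l=1,\dots,s$, a register $w_{\psi,l}$ holds $\langle\check H(\cdot-lT_p),\psi\rangle$. Its components are clipped to the bound that (W1) gives for $H$, and rounded toward zero to multiples of $h_p^s$. If the integration window crosses an instant $t_j$, the partial integral is carried across with precision $h_p^s$. Define
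\begin{equation}\label{pred}
\hat H=\sum_{\mathrm{level}(\psi)\le P}\hat w_\psi\psi,\qquad
\hat w_\psi=\sum_{l=1}^s(-1)^{l+1}\binom sl w_{\psi,l}.
\end{equation}
Since $T_p\ge\Delta$, each register is complete when the cycle containing the support of $\psi$ begins. It is erased when that cycle ends. The signal $\tau_b$ in \eqref{meas} is determined by the previous memory. Hence the scheme has the form \eqref{ctrl}, and no agent uses another agent's measurements.

\begin{theorem}\label{upper}
Under \eqref{standing}, the parameters \eqref{lags} can be chosen so that the controller \eqref{law}--\eqref{pred} attains on $\cP$:

(i) accuracy $C\eps$ with $C\log(1/\eps)$ bits per agent, if $\eps\ge\Delta^{s+1}$;

(ii) accuracy $C\eps\log(1/\eps)$ with $C\Psi(\eps,\Delta)\log^2(1/\eps)$ bits per agent, if $\eps<\Delta^{s+1}$;

(iii) accuracy $C\eps$ with $C\eps^{-k/(s+1)}$ bits per agent, if $k\le s$, $\Delta$ is fixed and $\eps$ is sufficiently small.
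\end{theorem}

\noindent\textbf{Proof.} We first treat arbitrary parameters satisfying \eqref{lags}.

\emph{Boundedness.} Clipping and (W2) give $|\hat H|\le C+C\sum_{p\ge1}\ell_p^s\le C$. While $|x|\le8R$,
\[
\dot r=D\big(\tau+d-M(q)\dot x_{02}-f(x)\big)+\dot e=D(\tau-H)+O(|\tilde x|+\nu).
\]
If also $|r(t_j)|\le3R$, then $\hat r_j=r(t_j)+O(\eps)$. For $t\in[t_j,t_{j+1}]$ we obtain
\begin{equation}\label{step}
r(t)=\Big(I-\frac1{L\Delta}\int_{t_j}^tD\Big)r(t_j)+\int_{t_j}^tD(\bar H+\pi-H)
+O\Big(\eps+\Delta\max_{[t_j,t]}|\tilde x|\Big).
\end{equation}
The first matrix is symmetric. Its spectrum lies in $[0,1]$, and in $[0,1-L^{-2}]$ at $t=t_{j+1}$. All other terms are $O(\Delta)$. Thus, on the $j$th cycle,
\[
|r(t)|\le(1-L^{-2})^j|r(0)|+C\Delta .
\]
Since $|r(0)|\le2\sqrt2R$, a small $\Delta_0$ gives $|r|\le3R$. From $\dot e=-e+r$ we get $|e|\le3R$ and $|\dot e|\le6R$, so $|x|\le(1+\sqrt{45})R<8R$. These bounds therefore hold for all time. Moreover,
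\[
Z:=\limsup_{t\to\infty}|\tilde x|\le3\limsup_{t\to\infty}|r|\le C\Delta .
\]
In particular, $|\tau|\le C$ and $|\dot x|\le C$ after a finite time.

\emph{Learning error.} In a late frame, $x$ varies by $O(\eps)$, and each step lasts at least $\eps/(4n)$. Since $\nu\le\eps^2$,
\[
\alpha_l^\pm=D\big(\tau_b\pm u_l-f(x)\big)+O(\eps).
\]
Hence $\hat D=D+O(\eps)$ is invertible, and
\[
\check H=M(q)\dot x_{02}+f(x)+O(\eps)=H+O(Z+\eps).
\]
Clipping to a range that contains the true value does not increase an error. All sufficiently late registers therefore satisfy
\[
w_{\psi,l}=\langle H(\cdot-lT_p),\psi\rangle+O(h_p^s+Z+\eps).
\]
By Lemma~\ref{rec}(iii), $\hat w_\psi=\langle H,\psi\rangle+O(h_p^s+Z+\eps)$. The functions $\pi$ and $\bar H-\hat H$ are bounded and have mean zero on each frame, so their seminorms $\|\cdot\|_j$ are $O(\eps)$. Using (W2), (W3) and $\sum_p\ell_p\le2\Delta$, we find for large $j$ that
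\begin{equation}\label{weak}
\|\bar H+\pi-H\|_j\le C\Big(\eps+\sum_{p=0}^P\ell_ph_p^s+\Delta Z\Big).
\end{equation}

\emph{Tracking error.} Because $|\dot D|\le C$, integration by parts bounds the second term of \eqref{step} by a constant times \eqref{weak}. The contraction in \eqref{step} then gives $Z\le C(\eps+\sum_p\ell_ph_p^s)+C\Delta Z$. For small $\Delta_0$,
\begin{equation}\label{acc}
Z\le C\Big(\eps+\sum_{p=0}^P\ell_ph_p^s\Big).
\end{equation}

\emph{Memory.} A level-$p$ register is kept for at most $sT_p+\Delta$ seconds, so at most $CT_p/\ell_p$ such registers exist at once. Each takes $C\log(2+\ell_p/h_p)$ bits if $p\ge1$, and $C\log(1/\eps)$ bits if $p=0$. Their addresses are determined by $j$. At each $t_j$ there are at most $C$ partial integrals per level. Including $\hat r_j$,
\begin{equation}\label{mem}
\frac BN\le C\Big(P+\frac{T_0}\Delta\Big)\log\frac1\eps
+C\sum_{p=1}^P\frac{T_p}{\ell_p}\log\Big(2+\frac{\ell_p}{h_p}\Big).
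\end{equation}

(i) Here $P=0$. Take $T_0=h_0=\Delta$ in \eqref{acc} and \eqref{mem}.

(ii) Here $1\le P\le C\log(1/\eps)$ and $\ell_*/2<\ell_P\le\ell_*$. Take $h_p=(\eps/\ell_p)^{1/s}$ for $p<P$, $h_P=\ell_*$, and $T_p=T(h_p)$. The pairs $(h_p,\ell_p)$ with $p<P$ and the pair $(\ell_*,\ell_*)$ are admissible in \eqref{psi}. Thus $T_p/\ell_p\le2\Psi$ and $\ell_ph_p^s\le\eps$ for every $p$, and the claim follows.

(iii) Write $b=P-p$, and take $h_p=\ell_*2^{-b(s+1)/s^2}$ and $T_p=T(h_p)$. Then $\ell_ph_p^s\le\eps2^{-b/s}$, so $Z\le C\eps$. Since $(k-1)(s+1)\le s^2-1$, Lemma~\ref{rec}(i) gives
\[
T_p/\ell_p\le C\ell_*^{-k}2^{-b/s^2}.
\]
Also $\log(2+\ell_p/h_p)\le C(1+b)$, so the sum in \eqref{mem} is at most $C\ell_*^{-k}$. For fixed $\Delta$, the first term of \eqref{mem} is $o(\ell_*^{-k})$, because $2^{-P}\le\ell_*/\Delta$. \hfill$\square$

\section{LOWER BOUNDS FOR ARBITRARY CONTROLLERS}

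\subsection{A Counting Principle}
Fix a window length $T>0$. By \emph{epochs} we mean an infinite increasing sequence of positive multiples of $\Delta$, spaced more than $T+\Delta$ apart. For $0<\ell\le\Delta$, divide each cycle into $\lfloor\Delta/\ell\rfloor$ equal half-open \emph{slots}. Their length lies in $[\ell,2\ell)$. If $T\ge2\Delta$, at least $T/(4\ell)$ slots lie in $[0,T]$.

\begin{lemma}\label{count}
Fix epochs, a number $\delta\in(0,1]$, and slots $J_1<\dots<J_m$ in $[0,T]$. Let $\phi_1,\dots,\phi_m:\R^{2n}\to\R^n$ be bounded fields whose subset sums are $C$-Lipschitz. Suppose that for every epoch $t^\circ$, every motion $x=(q,\dot q)$ on $[0,T]$ with $|x(t)-\chi_0(t^\circ+t)|\le2\delta$, and every $l$:

(a) $\phi_l(x(t))=0$ for $t\notin J_l$;

(b) $|\int_0^t\phi_l(x)|>4\delta$ for some $t$ in the closure of $J_l$.

\noindent Then a $B$-bit controller with accuracy $\delta$ on the plants $M=I$, $f=\sum_lz_l\phi_l$, $z\in\{0,1\}^m$, satisfies
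\[
B\ge N\big(m-C\log(1/\nu)\big).
\]
\end{lemma}

\noindent\textbf{Proof.} There are $2^{mN}$ assignments of these plants to the agents. For each, we define one run with zero initial states and exact measurements. The disturbances vanish except in the last cycle before each epoch, where they move each agent's final state to the grid $\eta\Z^{2n}$ with $\eta=c\nu\Delta^2$.

To see that this is possible, note that the torque on that cycle is already fixed. Let $x$ be the undisturbed motion. Let $\sigma$ be the cubic for which $(\sigma,\dot\sigma)$ starts at zero and ends at the offset to a nearest grid point. The motion $x+(\sigma,\dot\sigma)$ results from
\[
d=\ddot\sigma+f\big(x+(\sigma,\dot\sigma)\big)-f(x),\qquad |d|\le C\eta/\Delta^2\le\nu .
\]

Choose an epoch $t^\circ$ after which all of these finitely many runs have errors at most $2\delta$, and measure time from it. Suppose that two different assignments give the same memory and the same agent states at this epoch. Let $l$ be the first slot index at which some agent's bit differs. By (a), all fields on which the assignments differ vanish along both runs before $J_l$. By uniqueness of solutions and \eqref{ctrl}, the runs coincide until $J_l$ begins.

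The slot $J_l$ lies in one cycle, so the two runs apply the same torques throughout it. Consider an agent whose $l$th bit differs. By (a), its two velocities differ during $J_l$ by the integral of $\phi_l$ along the run in which the bit is $1$. By (b), the difference exceeds $4\delta$ at some time. This is impossible, since both velocities are within $2\delta$ of the leader's.

The memory and the agent states at $t^\circ$ therefore determine the assignment. Each agent state is one of at most $(C/\eta)^{2n}$ grid points, so $2^B(C/\eta)^{2nN}\ge2^{mN}$. Finally, $\eta\ge c\nu^2$ by \eqref{standing}. \hfill$\square$

\subsection{Agents with State-Dependent Forces}
\begin{theorem}\label{lower}
Under \eqref{standing}, every $B$-bit controller with accuracy $c\eps$ on $\cP$ satisfies
\[
B\ge N\big(c\,\Psi(\eps,\Delta)-C\log(1/\nu)\big).
\]
This remains true if $M_i=I$ is known and the measurements are exact.
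\end{theorem}

\noindent\textbf{Proof.} Let $(h,\ell)$ be admissible in \eqref{psi}, and put $T=T(h)$. Use all $m\ge T/(4\ell)$ slots in $[0,T]$. Let $\Gamma_l$ be the image under $\chi_0$ of the middle third of $J_l$.

If $t\in[0,T]\setminus J_l$ and $t'$ lies in that middle third, then $\ell/3\le|t-t'|<T$. If $|t-t'|\ge t_*$, then $\rho(t-t')>h$ by the definition of $T(h)$. Otherwise $\rho(t-t')\ge c\ell\ge ch$. By \eqref{bilip}, there is a constant $a\in(0,1)$ such that
\begin{equation}\label{sep}
\operatorname{dist}(\chi_0(t),\Gamma_l)\ge7ah\qquad\text{for }t\in[0,T]\setminus J_l .
\end{equation}

Mollify, at scale $ah$, the indicator of the $2ah$-neighborhood of $\Gamma_l$. The result $b_l$ takes values in $[0,1]$, equals $1$ within distance $ah$ of $\Gamma_l$, and vanishes beyond distance $3ah$. Its derivatives of order $j\le s$ are $O(h^{-j})$. By \eqref{sep}, the supports are disjoint. Put
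\[
\phi_l=A\,b_l\,u_1,\qquad A=c_1h^s,\qquad \delta=A\ell/13 .
\]
For a small constant $c_1$, all subset sums give plants in $\cP$, and $2\delta\le ah/2$.

By the pigeonhole principle, $\rho(j\Delta)$ is arbitrarily small for arbitrarily large integers $j$. We can thus choose epochs with $|\chi_0(t^\circ+t)-\chi_0(t)|\le ah/2$ for all $t$. Every motion in Lemma~\ref{count} then stays within $ah$ of $\chi_0(t)$. Condition (a) follows from \eqref{sep}. On the middle third of $J_l$ we have $b_l(x)=1$, so the integral of $\phi_l$ over $J_l$ has norm at least $A\ell/3>4\delta$. This is (b).

Since $\delta\ge c_1\eps/13$, the lemma applies to any controller with accuracy $c_1\eps/13$. Take the supremum over $(h,\ell)$. \hfill$\square$

The same plants limit the number of weights in a continuous-time adaptive law, with the inverse gain acting as the reaction time.

\begin{corollary}\label{analog}
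Let $N=1$, $K,S\ge1$ and $\nu\in(0,1]$. Consider
\[
\dot\xi=\Phi(t,\xi,x)+d',\qquad \tau=G(t,\xi,x),\qquad \xi\in\R^w,
\]
where $\Phi$ and $G$ are continuous, and globally $K$-Lipschitz in $(\xi,x)$. Suppose that for all plants in $\cP$ and all $|d|,|d'|\le\nu$, this controller has accuracy $c\eps$ and $\limsup_{t\to\infty}|\xi|<S$. Then
\[
(w+2n)\log(CSK/\nu)\ge c\,\Psi(\eps,c/K).
\]
\end{corollary}

\noindent\textbf{Proof.} Use the preceding construction with $\Delta=c/K$ and with $\delta$ halved. Before each epoch, add a cubic to $q$ and a linear ramp to $\xi$ so that $(x,\xi)$ reaches a grid of spacing $\eta$. This takes perturbations of size $O(K^2\eta)$, so $\eta=c\nu/K^2$ is allowed.

Two runs with the same $(x,\xi)$ at a late epoch coincide until the first slot whose bits differ. On that slot, Gronwall's inequality bounds their state difference by $CA\ell$. Their torques differ by at most $CKA\ell$, so their velocities end at least $A\ell/3-CKA\ell^2\ge A\ell/6>4\delta$ apart. This is again impossible. Hence $(CS/\eta)^{w+2n}\ge2^m$. \hfill$\square$

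\subsection{Frictionless Agents}
The forces above depend on velocity. We now show that the exponent $k/(s+1)$ is already forced within the model of \cite{source}. Let $\cP_0\subset\cP$ consist of the plants $\ddot q+\nabla U(q)=\tau+d$. Write $x_{01}(t)=Q(\omega t)$, where $Q(\theta)=\gamma_0+\sum_l\operatorname{Re}(\gamma_le^{\ii\theta_l})$ is the position part of \eqref{torus}.

\begin{theorem}\label{cons}
Fix $\Delta$, assume \eqref{standing}, and let a $B$-bit controller have accuracy $c\eps$ on $\cP_0$.

(i) For every leader and all sufficiently small $\eps$, we have $B\ge N(c\eps^{-1/(s+1)}-C\log(1/\nu))$.

(ii) Fix $k\ge2$ and $\gamma_0,\dots,\gamma_k$. Outside a null set of $\omega\in(0,\infty)^k$, every leader with position $Q(\omega t)$ and these $k$ frequencies satisfies, for all sufficiently small $\eps$,
\[
B\ge N\Big(\frac{c\,\eps^{-k/(s+1)}}{\log^2(1/\eps)}-C\log\frac1\nu\Big).
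\]
\end{theorem}

\noindent\textbf{Proof.} Put $\ell=\eps^{1/(s+1)}$. Suppose that we have epochs along which $\omega t^\circ\to\theta$ modulo $2\pi$. Suppose also that we have $m$ slots in $[0,T]$, with centers $\bar t_l$, and a constant $a>0$ such that
\begin{equation}\label{sep2}
|Q(\theta+\omega t)-Q(\theta+\omega\bar t_l)|\ge7a\ell
\qquad\text{for }t\in[0,T],\ |t-\bar t_l|\ge\ell/2 .
\end{equation}
Let $U_l$ be a rescaled smooth bump that equals $A=c_1\ell^{s+1}$ within distance $a\ell$ of $Q(\theta+\omega\bar t_l)$ and vanishes beyond distance $3a\ell$. Put $\phi_l=\nabla U_l$ and $\delta=A/(10R)$. The supports are disjoint, so for small $c_1$ all subset sums give plants in $\cP_0$.

After discarding finitely many epochs, the motions in Lemma~\ref{count} stay within $a\ell$ of $X(\theta+\omega t)$. Thus (a) holds. Let $v$ be the velocity part of $X(\theta+\omega\bar t_l)$. On $J_l$ we have $|\dot q-v|\le C\ell$ and $|\nabla U_l|\le CA/\ell$. Therefore
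\[
v^T\!\int_0^{\bar t_l}\nabla U_l(q)\,dt=\int_0^{\bar t_l}\frac{d}{dt}U_l(q)\,dt+O(A\ell)=A+O(A\ell)\ge\frac A2 .
\]
Since $|v|\le R$, (b) holds. It remains to arrange \eqref{sep2} with enough slots.

(i) On some time interval of fixed length, the leader's velocity stays within $|v|/2$ of a vector $v\ne0$. For small $\Delta_0$, this interval contains $[t',t'+T]$ with $t'\in\Delta\Z$ and a constant $T\ge2\Delta_0$. Take $\theta=\omega t'$ and epochs $t'+j\Delta$ with $\rho(j\Delta)\to0$. All slots in $[0,T]$ satisfy \eqref{sep2}, so $m\ge c/\ell$.

(ii) We first show that $Q$ has rank $k$ somewhere. For $J\subset\{1,\dots,k\}$, let $E_J$ be the span of $\operatorname{Re}\gamma_l$ and $\operatorname{Im}\gamma_l$ over $l\in J$. The $2|J|$ independent vectors $\operatorname{Re}v_l,\operatorname{Im}v_l$ lie in $E_J\times E_J$, so $\dim E_J\ge|J|$. By Rado's theorem \cite{rado}, these inequalities allow a linearly independent choice of one vector from each pair $\{\operatorname{Re}\gamma_l,\operatorname{Im}\gamma_l\}$. Suitable angles make the chosen vectors equal to $\partial Q/\partial\theta_l$. Hence there is a ball $O$ in the torus such that $Q$ is bi-Lipschitz on the concentric ball $O'$ of twice the radius.

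Let $\omega$ be uniform in a compact box in $(0,\infty)^k$. Countably many such boxes cover all frequency vectors. Fix $t'>0$ such that $O+\omega t\subset O'$ for $|t|\le t'$ and all $\omega$ in the box. For $\lambda=2^{-j}$ put $T=\lambda^{1-k}/j^2$. Call $\varphi\in O$ \emph{bad} if
\[
|Q(\varphi+\omega t)-Q(\varphi)|\le\lambda\quad\text{for some }t'\le|t|\le T,
\]
and \emph{good} otherwise. Let $\beta_j(\omega)$ be the measure of the bad set.

A bad phase satisfies this inequality, with $C\lambda$ in place of $\lambda$, at one of $CT/\lambda$ fixed values of $t$ with $|t|\ge t'$. For each such $t$ and a uniform phase $\varphi$, the pair $(\varphi,\varphi+\omega t)$ has density at most $C$ on the product of two tori. For any $\varphi'$, the set $\{\varphi\in O:|Q(\varphi)-Q(\varphi')|\le C\lambda\}$ has measure at most $C\lambda^k$. Thus
\[
\mathbb E\beta_j\le CT\lambda^{k-1}=C/j^2 .
\]
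It follows that $\sum_j\beta_j<\infty$, and hence $\beta_j\to0$, for almost every $\omega$.

Choose $j$ with $\ell\le\lambda<2\ell$. For small $\eps$, the good phases fill at least half of $O$. Averaging over $\theta$ gives a phase for which $m\ge cT/\ell$ slot centers have $\theta+\omega\bar t_l$ good. These slots satisfy \eqref{sep2}, by goodness if $|t-\bar t_l|\ge t'$ and by the bi-Lipschitz bound otherwise. For almost every $\omega$, the positive multiples of $\omega\Delta$ are dense in the torus by Kronecker's theorem, so the required epochs exist. Finally, $m\ge c\ell^{-k}/\log^2(1/\ell)$. \hfill$\square$

\section{RATES AND EXAMPLES}

\begin{corollary}\label{rates}
Let $\nu=\eps^3$ and $\eps\le\Delta\le\Delta_0$.

(i) If $\eps\ge C\Delta^{s+1}$, then $B^*(\eps,\Delta)\le CN\log(1/\eps)$.

(ii) Let $\eps\le c\Delta^{s+1}$. For every regular leader, and for almost every vector of $k$ frequencies, up to factors polynomial in $\log(1/\eps)$,
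\begin{equation}\label{phase}
\frac{B^*(\eps,\Delta)}N\approx
\begin{cases}
\eps^{-k/(s+1)},&k\le s+1,\\[2pt]
\Delta^{-1}(\Delta/\eps)^{(k-1)/s},&k>s+1 .
\end{cases}
\end{equation}
The upper bound holds for every leader.

(iii) For a regular leader with $k\le s$, fixed $\Delta$ and sufficiently small $\eps$,
\[
cN\eps^{-k/(s+1)}\le B^*(\eps,\Delta)\le CN\eps^{-k/(s+1)}.
\]
For a periodic leader, this also holds with $\cP_0$ in place of $\cP$.
\end{corollary}

\noindent\textbf{Proof.} Since $T(h)$ is nonincreasing, we may take $h=(\eps/\ell)^{1/s}$ in \eqref{psi}. By Lemma~\ref{rec}, for $\eps\le\Delta^{s+1}$ the quantity $\Psi$ is at most a constant times
\[
\max_{\eps^{1/(s+1)}\le\ell\le\Delta}\ \ell^{(k-1)/s-1}\,\eps^{-(k-1)/s}.
\]
The reverse inequality holds up to a constant for regular leaders, and up to $C\log^2(1/\eps)$ almost everywhere. The maximum is attained at the left endpoint if $k\le s+1$ and at the right endpoint otherwise, which gives the expressions in \eqref{phase}.

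For the lower bounds, apply Theorem~\ref{lower} or Theorem~\ref{cons}(i) with $\eps/c$ in place of $\eps$. The noise term is negligible, because the main term is at least $c\eps^{-1/(s+1)}$. For the upper bounds, apply Theorem~\ref{upper} with $\eps/C$ in parts (i) and (iii), and with $\eps/(C\log(1/\eps))$ in part (ii). \hfill$\square$

Parts (i) and (ii) show a jump: improving the accuracy $\Delta^{s+1}$ by a sufficiently large constant factor raises the memory from logarithmic to polynomial. If $k\le s+1$, faster feedback saves at most logarithmic factors until $\Delta$ reaches the order $\eps^{1/(s+1)}$. If $k>s+1$, memory decreases as a power of the reaction time.

Table~\ref{tab} evaluates these formulas for $s=3$. The first row is the circular leader simulated in \cite{source}. In the second, the two joints oscillate with frequencies $1$ and $\sqrt2$, which is a regular leader. For comparison, the last two columns count the nodes of a lattice of mesh $\eps^{1/s}$, the usual mesh for approximating a $C^s$ function to accuracy $\eps$.

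\begin{table}[ht]
\centering
\caption{Orders of size per agent for $s=3$. The bit count in the last row is up to logarithms.}
\label{tab}
\begin{tabular}{lccccc}
\hline
Leader & $n$ & $k$ & Least bits & Nodes near the orbit & Nodes on $2n$ inputs\\
\hline
Circle & 2 & 1 & $\eps^{-1/4}$ & $\eps^{-1/3}$ & $\eps^{-4/3}$\\
Frequencies $1,\sqrt2$ & 2 & 2 & $\eps^{-1/2}$ & $\eps^{-2/3}$ & $\eps^{-4/3}$\\
Almost any six frequencies & 6 & 6 & $\Delta^{2/3}\eps^{-5/3}$ & $\eps^{-2}$ & $\eps^{-4}$\\
\hline
\end{tabular}
\end{table}

The recurrence time in \eqref{psi} cannot in general be replaced by the dimension of the orbit closure. Let $\omega=(1,\alpha)$ with $\alpha$ a Liouville number, so that $k=2$. For every $j$ there are arbitrarily large integers $b$ with $\operatorname{dist}(b\alpha,\Z)\le b^{-j}$. At $\eps=2\pi b^{-j}$, every admissible $h$ is at least $\eps$, so $T(h)\le2\pi b$. Along a sequence of accuracies, Theorem~\ref{upper}(ii) therefore needs only $\eps^{-1/(s+1)-o(1)}$ bits per agent, as for a periodic leader.

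\section{CONCLUSION}
For fully actuated agents with unknown $C^s$ dynamics, small noise and a small update time, the memory needed to follow an oscillatory linear leader is given by \eqref{psi}, up to logarithmic factors in memory and accuracy. A decentralized second layer attains this bound, and no centralized controller does substantially better. The construction relies on dither and on velocity sampling at a rate of order $1/\eps$, so it establishes what is attainable and has not been tested as a practical design. It remains open to remove the logarithmic gaps in general, and to decide whether the second regime of \eqref{phase} persists for frictionless agents.

\begin{thebibliography}{99}
\bibitem{wang} C.~Wang and D.~J. Hill, \emph{Deterministic Learning Theory for Identification, Recognition, and Control}. CRC Press, 2009.
\bibitem{dong} X.~Dong, C.~Yuan, P.~Stegagno, W.~Zeng, and C.~Wang, ``Composite cooperative synchronization and decentralized learning of multi-robot manipulators with heterogeneous nonlinear uncertain dynamics,'' \emph{J. Franklin Inst.}, vol.~356, 2019.
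\bibitem{source} E.~Jandaghi, D.~L. Stein, A.~Hoburg, P.~Stegagno, M.~Zhou, and C.~Yuan, ``Composite distributed learning and synchronization of nonlinear multi-agent systems with complete uncertain dynamics,'' arXiv:2403.00987, 2024.
\bibitem{edl} C.~Yuan, M.~Zhou, and Y.~Fu, ``Extended deterministic learning under local finite-time excitation,'' arXiv:2611.28540, 2026.
\bibitem{boffi} N.~M. Boffi, S.~Tu, and J.-J.~E. Slotine, ``Nonparametric adaptive control and prediction: theory and randomized algorithms,'' arXiv:2106.03589, 2021.
\bibitem{ghosh} J.~Ghosh and B.~Paden, ``Nonlinear repetitive control,'' \emph{IEEE Trans. Autom. Control}, vol.~45, 2000.
\bibitem{apm} D.~Astolfi, L.~Praly, and L.~Marconi, ``Nonlinear robust periodic output regulation of minimum phase systems,'' \emph{Math. Control Signals Syst.}, vol.~34, 2022.
\bibitem{fw} B.~A. Francis and W.~M. Wonham, ``The internal model principle of control theory,'' \emph{Automatica}, vol.~12, 1976.
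\bibitem{bam} M.~Bin, D.~Astolfi, and L.~Marconi, ``About robustness of control systems embedding an internal model,'' \emph{IEEE Trans. Autom. Control}, vol.~68, 2023.
\bibitem{nair} G.~N. Nair, R.~J. Evans, I.~M.~Y. Mareels, and W.~Moran, ``Topological feedback entropy and nonlinear stabilization,'' \emph{IEEE Trans. Autom. Control}, vol.~49, 2004.
\bibitem{xie} L.-L. Xie and L.~Guo, ``How much uncertainty can be dealt with by feedback?'' \emph{IEEE Trans. Autom. Control}, vol.~45, 2000.
\bibitem{kf} O.~Kuznetsov and E.~Frontoni, ``Width, memory, and delay: a resource accounting for the limits of flat multi-agent systems,'' arXiv:2608.00028, 2026.
\bibitem{hara} S.~Hara, Y.~Yamamoto, T.~Omata, and M.~Nakano, ``Repetitive control system: a new type servo system for periodic exogenous signals,'' \emph{IEEE Trans. Autom. Control}, vol.~33, 1988.
\bibitem{stein} M.~Steinbuch, ``Repetitive control for systems with uncertain period-time,'' \emph{Automatica}, vol.~38, 2002.
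\bibitem{tde} K.~Youcef-Toumi and O.~Ito, ``A time delay controller for systems with unknown dynamics,'' \emph{J. Dyn. Syst. Meas. Control}, vol.~112, 1990.
\bibitem{alpert} B.~K. Alpert, ``A class of bases in $L^2$ for the sparse representation of integral operators,'' \emph{SIAM J. Math. Anal.}, vol.~24, 1993.
\bibitem{kt} A.~N. Kolmogorov and V.~M. Tikhomirov, ``$\eps$-entropy and $\eps$-capacity of sets in function spaces,'' \emph{Uspekhi Mat. Nauk}, vol.~14, 1959.
\bibitem{cassels} J.~W.~S. Cassels, \emph{An Introduction to Diophantine Approximation}. Cambridge Univ. Press, 1957.
\bibitem{cai} H.~Cai and J.~Huang, ``The leader-following consensus for multiple uncertain Euler--Lagrange systems with an adaptive distributed observer,'' \emph{IEEE Trans. Autom. Control}, vol.~61, 2016.
\bibitem{rado} R.~Rado, ``A theorem on independence relations,'' \emph{Quart. J. Math.}, vol.~13, 1942.
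\end{thebibliography}

\end{document}
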